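# Exact Solution of Semidefinite Programs with Quadratic Growth by a Single Unconstrained Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** — A linear program can be solved exactly by one unconstrained maximization of a smooth concave function with a finite penalty coefficient. On curved feasible sets this property is generally lost. We restore it by an explicit lifting. A strictly feasible semidefinite program of order $n$ with fixed trace is rewritten as one of order $O(n^2)$ whose constraints do not depend on the cost. If the solution is unique, the auxiliary function of the lifted problem yields it exactly for all large penalty coefficients if and only if the objective grows quadratically. This covers almost every cost. Two-sided bounds for the threshold are given. A second maximization, after lifting the dual problem, gives the exact projection of a given point on the primal solution set, provided that the dual is strictly feasible, its optimal slack is unique, and strict complementarity holds.

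**Keywords:** semidefinite programming, exact regularization, penalty coefficient, quadratic growth

## 1. INTRODUCTION

Golikov, Evtushenko, and Mollaverdi [1, Theorem 1] showed that one maximization of a smooth concave function gives the exact projection of a point on the solution set of a linear programming (LP) problem. The penalty coefficient $\beta$ must reach a threshold, for which they found a formula under a rank assumption. A threshold exists without that assumption [2]. Its exact value on a polytope was found in [3], and random costs are treated in [4, 5].

Beyond polyhedra, exactness is known under sharpness conditions [6, 7] and for special problems such as low-rank recovery [8]. In general, it is equivalent to the existence of a Lagrange multiplier in the problem of selecting a solution [9]. On a curved boundary this multiplier usually does not exist, and for general compact convex sets one has only an $O(1/\beta)$ bound on the objective error [10].

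In this paper, we extend the theorem of [1] to semidefinite programming (SDP), with quadratic growth in place of sharpness. The auxiliary function keeps its form but is written for a lifted problem. Theorem 1 concerns strictly feasible problems with fixed trace and a unique solution. It shows that quadratic growth is necessary and sufficient for exactness, and it bounds the threshold. For each such feasible set, exactness therefore holds for almost all costs. We know of no earlier regularization of polynomial size with this property. Theorem 2 recovers the projection on a nontrivial solution set by two maximizations, under strict dual feasibility, dual uniqueness, and strict complementarity. Theorem 3 shows that no continuous strongly convex regularizer can dispense, in general, with uniqueness or with quadratic growth. The price of lifting is $O(n^4)$ variables in the auxiliary function, so for LP the function of [1] remains preferable.

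Several ingredients are borrowed. The advantage of polytopes inscribed in a sphere was observed in [4]. We use the moment functionals of [11], a slack variable that places the problem on a sphere as in [12], and the Kronecker product constraints of [13]. A related idea appears in [14], where convex envelopes are used to smooth a function without changing it where it is already smooth. Our contribution is a semidefinite lifting of fixed degree that is exact at every unique solution with quadratic growth.

## 2. BASIC THEOREMS

Let $\mathbb S$ be the space of symmetric block diagonal matrices of order $n$ with prescribed block sizes. Blocks of order one correspond to LP. We use the inner product $\langle X,Y\rangle=\operatorname{tr}XY$ and the Frobenius norm. The matrix $Y_+$ is the projection of $Y$ on the positive semidefinite cone. Given a linear map $\mathcal A:\mathbb S\to\mathbb R^m$, consider the problems

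$$f_*=\min_{X\in\mathcal X}\langle C,X\rangle,\qquad \mathcal X=\{X\in\mathcal L: X\succeq0\},\qquad \mathcal L=\{X\in\mathbb S:\mathcal AX=b\},\tag{P}$$

$$\max\{b^\top u:\ V=C-\mathcal A^*u\succeq0\}.\tag{D}$$

Unless stated otherwise, we make the following assumption.

**(A)** The space $\mathcal L$ contains a matrix $X^0\succ0$, has dimension $d\ge1$, and satisfies $\operatorname{tr}X=1$ for all $X\in\mathcal L$.

The trace condition is a normalization. If a strictly feasible problem has a solution $X_*$ and $\rho>\operatorname{tr}X_*$, then the substitution

$$X\mapsto\rho^{-1}\operatorname{diag}(X,\ \rho-\operatorname{tr}X)\tag{1}$$

enforces it while retaining this solution and strict feasibility. For a bounded feasible set, one value of $\rho$ serves all costs.

Under (A), we have $\|X\|\le1$ on $\mathcal X$, and (D) is solvable with no duality gap. Its *optimal slacks* are the matrices $V\in\mathbb S$ such that

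$$V\succeq0,\qquad \langle V,X\rangle=\langle C,X\rangle-f_*\quad\text{for all }X\in\mathcal L.\tag{2}$$

They satisfy $VX_*=0$ for every solution $X_*$ of (P).

The semidefinite version of the function used in [1] is

$$S(p,\beta,\hat X)=b^\top p-\tfrac12\|(\hat X+\mathcal A^*p-\beta C)_+\|^2.\tag{3}$$

We need the following standard duality fact (see [15]).

**(F)** If $\mathcal L$ contains a positive definite matrix, then (3) is concave and continuously differentiable in $p$ and attains its maximum. At any maximizer, $(\hat X+\mathcal A^*p-\beta C)_+$ is the projection of $\hat X-\beta C$ on $\mathcal X$.

If this projection is a solution $X_*$, then both $-C$ and $\hat X-\beta C-X_*$ lie in the normal cone to $\mathcal X$ at $X_*$. Hence $\hat X-X_*$ lies in the span of that cone. Unless the cone has interior points, this confines $\hat X$ to a proper affine subspace, however large $\beta$ is. To remove the obstruction, we place a copy of $\mathcal X$ on a sphere centered at the origin.

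For $(X,t)\in\mathcal L\times\mathbb R$, put

$$G=\tfrac12\operatorname{diag}(X,t),\qquad q=\|X\|^2+t^2-4.$$

These matrices $G$ span a space of dimension $d+2$. Let $\xi$ be the coordinate vector of $G$ in an orthonormal basis of that space. Since $\operatorname{tr}X=1$, the components of $\xi$ form a basis of the affine functions on $\mathcal L\times\mathbb R$. Define the matrix polynomial

$$\Phi(X,t)=\operatorname{diag}\Bigl(G\otimes G,\ \ \xi\xi^\top,\ \ \tfrac t2\,\xi\xi^\top,\ \ \tfrac12X\Bigr).\tag{4}$$

Consider the linear functionals $\Lambda$ on polynomials of degree at most three on $\mathcal L\times\mathbb R$ that satisfy

$$\Lambda(1)=1,\qquad \Lambda(q)=\Lambda(tq)=0.\tag{5}$$

We apply them to matrices entrywise. The matrices $\Lambda\Phi$ form an affine space of matrices with four diagonal blocks, which we write as $\{Z:\bar{\mathcal A}Z=\bar b\}$. Set

$$\mathcal Z=\{Z\succeq0:\bar{\mathcal A}Z=\bar b\},\qquad \bar C=\operatorname{diag}(0,0,0,2C).$$

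Let $\pi(Z)$ be twice the fourth block of $Z$. Then $\langle\bar C,Z\rangle=\langle C,\pi(Z)\rangle$ and $\pi(\mathcal Z)\subseteq\mathcal X$. Conversely, for $X\in\mathcal X$, evaluation at a point gives

$$Z[X]:=\Phi\bigl(X,\sqrt{4-\|X\|^2}\bigr)\in\mathcal Z,\qquad \pi(Z[X])=X,\qquad \|Z[X]\|^2=3.$$

Thus $\pi(\mathcal Z)=\mathcal X$, and $\mathcal Z$ does not depend on $C$.

The set $\mathcal Z$ contains a positive definite matrix. To see this, average $Z[X]$ over a small ball in $\mathcal L$ about $X^0$. The first and fourth blocks are clearly positive definite. So are the other two, because no nonzero affine function vanishes on the graph of the strictly concave function $\sqrt{4-\|X\|^2}$ over a ball.

Our auxiliary function is (3), written for the lifted problem with the center at zero:

$$\bar S(p,\beta)=\bar b^\top p-\tfrac12\|(\bar{\mathcal A}^*p-\beta\bar C)_+\|^2.\tag{6}$$

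By (F), it has a maximizer $p(\beta)$. Put

$$Z(\beta)=(\bar{\mathcal A}^*p(\beta)-\beta\bar C)_+,\qquad X(\beta)=\pi(Z(\beta)).\tag{7}$$

Whichever maximizer is taken, $Z(\beta)$ is the unique solution of

$$\min_{Z\in\mathcal Z}\bigl\{\beta\langle\bar C,Z\rangle+\tfrac12\|Z\|^2\bigr\}.\tag{8}$$

Call $\Lambda$ *admissible* if it satisfies (5) and $\Lambda\Phi\succeq0$. For such a functional, the second and third blocks of (4) give

$$\Lambda(\ell^2)\ge0,\qquad\Lambda(t\ell^2)\ge0\quad\text{for every affine function }\ell(X,t).\tag{9}$$

In particular, $\Lambda$ is nonnegative on any positive semidefinite quadratic form in affine functions. The first block gives

$$\Lambda\operatorname{tr}(UXWX)\le\Lambda\bigl(\langle U,X\rangle\langle W,X\rangle\bigr)\quad\text{for all }U,W\succeq0.\tag{10}$$

Indeed, by bilinearity it suffices to take $U=yy^\top$ and $W=zz^\top$. For $h=y\otimes z-z\otimes y$, we have

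$$h^\top(X\otimes X)h=2\bigl[(y^\top Xy)(z^\top Xz)-(y^\top Xz)^2\bigr],$$

and $\Lambda(X\otimes X)\succeq0$. Taking $W=I$ in (10), we obtain

$$\Lambda\operatorname{tr}(UX^2)\le\langle U,\Lambda X\rangle\quad\text{for all }U\succeq0.\tag{11}$$

We first estimate how far $\mathcal Z$ lies from the tangent plane to the sphere at a lifted point.

**Lemma 1.** *Let $X_*\in\mathcal X$ and $Z_*=Z[X_*]$. For every admissible $\Lambda$,*

$$3-\langle Z_*,\Lambda\Phi\rangle\le\tfrac72\,\Lambda\|X-X_*\|^2.\tag{12}$$

*For every $X\in\mathcal X$,*

$$3-\langle Z_*,Z[X]\rangle\ge\tfrac38\|X-X_*\|^2.\tag{13}$$

**Proof.** Let $t_*=\sqrt{4-\|X_*\|^2}\in[\sqrt3,2]$. Introduce the polynomials

$$D=X-X_*,\quad \tau=t-t_*,\quad r=\|D\|^2+\tau^2,\quad \eta=\tfrac14(\langle X_*,X\rangle+t_*t),\quad\delta=1-\eta.$$

Expanding the squares gives

$$r=q+8\delta,\qquad q=r+2\langle X_*,D\rangle+2t_*\tau.\tag{14}$$

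From (4), we find

$$\begin{aligned}\langle Z_*,\Phi\rangle&=2\eta^2+\tfrac14t_*t\eta^2+\tfrac14\langle X_*,X\rangle\\&=3-5\delta-\tfrac12t_*\,t\delta+2\delta^2+\tfrac14t_*\,t\delta^2.\end{aligned}\tag{15}$$

Put $a=\Lambda\|D\|^2\ge0$ and $e=\Lambda(\tau^2)\ge0$. By (5) and (14),

$$8\Lambda(\delta)=a+e,\qquad 8\Lambda(t\delta)=\Lambda(tr).$$

Multiply the second identity in (14) by $\tau=t-t_*$ and use $\Lambda(\tau q)=0$. The result is

$$\Lambda(tr)=t_*(a-e)-2\Lambda\bigl(\tau\langle X_*,D\rangle\bigr).$$

Since $\|X_*\|\le1$, the form $\|D\|^2+\tau^2+2\tau\langle X_*,D\rangle$ is positive semidefinite. Hence (9) implies

$$0\le\Lambda(tr)\le(t_*+1)a-(t_*-1)e.$$

It follows that $e\le4a$ and $\Lambda(tr)\le3a$. Apply $\Lambda$ to (15) and discard the last two terms, which are nonnegative by (9). We get

$$3-\langle Z_*,\Lambda\Phi\rangle\le\tfrac{25}8a+\tfrac38a=\tfrac72a.$$

Finally, let $X\in\mathcal X$ and $t=\sqrt{4-\|X\|^2}$. Then $q=0$ and $0\le\eta\le1$, so the first line of (15) is at most $3\eta$. The left-hand side of (13) is therefore at least $3\delta=3r/8$. $\square$

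Now let $X_*$ be the unique solution of (P), and define

$$\gamma=\sup_{X\in\mathcal X,\ X\ne X_*}\frac{\|X-X_*\|^2}{\langle C,X-X_*\rangle}\in(0,\infty].$$

*Quadratic growth* means that $\gamma<\infty$. An admissible functional need not come from a probability measure on $\mathcal X$, so we cannot apply it directly to the growth inequality. The next lemma supplies an algebraic substitute. Assertion (17) in its proof is a form of the second-order condition for SDP (see [16, Section 5.3]), which we derive directly.

**Lemma 2.** *If $\gamma<\infty$, then there exist an optimal slack $V$, a matrix $W\succeq0$ with $WX_*=0$, and a number $\kappa>0$ such that*

$$\|D\|^2\le\kappa\operatorname{tr}(VD^2)+\operatorname{tr}(WDWD)-\langle W,D\rangle^2\quad\text{for all }D\in\ker\mathcal A.\tag{16}$$

**Proof.** Choose an optimal slack $V$ of maximal rank. Since the optimal slacks form a convex set, each of them vanishes on $\ker V$. Let $P$ be the orthogonal projector on $\ker X_*$, and put

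$$Q=I-P,\qquad\mathcal M=\{D\in\ker\mathcal A:VD=0\}.$$

We claim that

$$D\in\mathcal M,\quad PDP\succeq0\quad\Longrightarrow\quad D=0.\tag{17}$$

Suppose that (17) fails for some $D$ with $\|D\|=1$. For $0<s\le1$, let $V_s$ be an optimal slack for the cost $C-sD$. By (2),

$$\langle V_s,X_*\rangle=\max_{X\in\mathcal X}\langle sD-C,X-X_*\rangle\le\tfrac14\gamma s^2,\qquad \langle V_s,D\rangle=\langle V,D\rangle-s=-s.$$

Since $Q$ is dominated by a multiple of $X_*$, we have $\|V_s^{1/2}Q\|^2=\langle V_s,Q\rangle=O(s^2)$.

The numbers $\langle V_s,X^0\rangle$ are bounded, and hence so are the matrices $V_s$. Every limit point of $V_s$ as $s\to0$ satisfies (2) and therefore annihilates $D$. Thus $\|V_s^{1/2}D\|\to0$. Using $D=PDP+QD+DQ-QDQ$ and $QDQ\preceq Q$, we obtain

$$s=-\langle V_s,D\rangle\le2\|V_s^{1/2}Q\|\,\|V_s^{1/2}D\|+\langle V_s,Q\rangle=o(s).$$

This contradiction proves (17).

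By (17), the subspace $P\mathcal MP$ does not meet the compact convex set $\{Y\in P\mathbb SP:Y\succeq0,\ \operatorname{tr}Y=1\}$. Strict separation gives a matrix $W=PWP\in\mathbb S$ that is positive definite on $\ker X_*$ and orthogonal to $\mathcal M$. For nonzero $D\in\mathcal M$, (17) also gives $PDP\ne0$, whence

$$\operatorname{tr}(WDWD)=\|W^{1/2}DW^{1/2}\|^2>0.$$

After $W$ is multiplied by a large number, the form

$$\operatorname{tr}(WDWD)-\langle W,D\rangle^2-\|D\|^2$$

is positive definite on $\mathcal M$. The form $\operatorname{tr}(VD^2)$ is positive semidefinite on $\ker\mathcal A$, with null space $\mathcal M$. By compactness of the unit sphere, adding a large multiple of the second form to the first makes it positive definite on $\ker\mathcal A$. This is (16). $\square$

We can now locate the threshold. Since $\|Z_*\|^2=3$, the matrix $Z_*=Z[X_*]$ solves (8) if and only if

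$$3-\langle Z_*,Z\rangle\le\beta\langle C,\pi(Z)-X_*\rangle\quad\text{for all }Z\in\mathcal Z.\tag{18}$$

The coefficient of $\beta$ is nonnegative. By (13), condition (18) forces $\beta\ge\frac38\gamma$. The values of $\beta$ satisfying (18) therefore form either the empty set or a ray $[\beta_*,\infty)$ with $\beta_*\ge\frac38\gamma$.

Suppose that $V$, $W$, and $\kappa$ have the properties stated in Lemma 2. Substitute $D=X-X_*$ into (16) and note that $VD=VX$ and $WD=WX$. By (9), an admissible $\Lambda$ preserves this inequality. Using (10), (11), and (2), we get

$$\Lambda\|X-X_*\|^2\le\kappa\,\Lambda\operatorname{tr}(VX^2)\le\kappa\langle V,\Lambda X\rangle=\kappa\langle C,\Lambda X-X_*\rangle.$$

Together with (12), this proves (18) for all $\beta\ge\frac72\kappa$.

It remains to check that $X(\beta)=X_*$ is possible only when $Z(\beta)=Z_*$. Write $Z(\beta)=\Lambda\Phi$ with $\Lambda X=X_*$. Inequality (11), with $U$ equal to the projector $P$ on $\ker X_*$, gives $\Lambda\|P(X-X_*)\|^2\le0$. If $D\in\ker\mathcal A$ and $PD=0$, then $X_*\pm sD\in\mathcal X$ for small $s$, and uniqueness forces $D=0$. The form $\|PD\|^2$ is thus positive definite on $\ker\mathcal A$, and (9) yields $\Lambda\|X-X_*\|^2=0$.

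By (12), we then have $\langle Z_*,Z(\beta)\rangle\ge3$, so $\|Z(\beta)\|\ge\|Z_*\|$. The two matrices have the same cost and (8) has only one solution, so they coincide. This establishes the main result.

**Theorem 1.** *Let* (A) *hold, and let* (P) *have a unique solution $X_*$. Let $X(\beta)$ be obtained by formula* (7) *from any maximizer of* (6). *If $\gamma=\infty$, then $X(\beta)\ne X_*$ for every $\beta>0$. If $\gamma<\infty$, then there is a finite $\beta_*$ such that, for $\beta>0$,*

$$X(\beta)=X_*\quad\Longleftrightarrow\quad\beta\ge\beta_*.$$

*For any $\kappa$ as in Lemma 2,*

$$\tfrac38\gamma\le\beta_*\le\tfrac72\kappa.$$

Under a rank condition, the upper bound becomes an explicit counterpart of the threshold formula in [1]. Suppose that some optimal slack satisfies $VD\ne0$ for all nonzero $D\in\ker\mathcal A$. This is dual nondegeneracy in the sense of [17]. Then (16) holds with $W=0$, so the argument above shows that $\gamma<\infty$ and

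$$\beta_*\le\frac72\max_{0\ne D\in\ker\mathcal A}\frac{\|D\|^2}{\operatorname{tr}(VD^2)}.\tag{19}$$

In particular, (19) applies if $X_*$ is unique and $X_*+V\succ0$. In that case, $D\in\ker\mathcal A$ and $VD=0$ imply that $X_*+sD$ is optimal for small $s$, so $D=0$.

**Corollary.** *Fix any $\mathcal A$ and $b$ satisfying* (A). *For Lebesgue almost every $C\in\mathbb S$, formula* (7) *gives the exact solution of* (P) *for all sufficiently large $\beta$.*

**Proof.** Quadratic growth is known to be generic (see [18]), and we recall the argument. By Alexandrov's theorem, the support function $\sigma$ of $\mathcal X$ has a second-order expansion at $-C$ for almost all $C$. For such $C$, the solution $X_*=\nabla\sigma(-C)$ is unique. Since $\sigma$ is also Lipschitz, there is an $M>0$ such that

$$\sigma(-C+H)\le\sigma(-C)+\langle X_*,H\rangle+M\|H\|^2\quad\text{for all }H.$$

For $X\in\mathcal X$, take $H=(X-X_*)/(2M)$ and bound the left-hand side below by $\langle H-C,X\rangle$. This gives $\gamma\le4M$. $\square$

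If the solution of (P) is not unique, the projection of a given point on the solution set can be found by lifting the dual problem. As in [1], two maximizations produce the projection and a dual solution, but here the dual solution comes first.

**Theorem 2.** *Assumption* (A) *is not required. Let $\mathcal A\ne0$, and let* (D) *be strictly feasible and have a unique optimal slack $V_*$. Suppose that some $X^\circ\in\mathcal X$ satisfies $X^\circ V_*=0$ and $X^\circ+V_*\succ0$. Then the following assertions hold.*

(a) *Normalize* (D) *by substitution* (1) *with $\rho>\operatorname{tr}V_*$. For all sufficiently large $\beta$, formula* (7) *for the resulting problem gives $\rho^{-1}\operatorname{diag}(V_*,\rho-\operatorname{tr}V_*)$.*

(b) *Let $Q$ be the orthogonal projector on $\ker V_*$. For every $\hat X\in\mathbb S$, the function*

$$b^\top p-\tfrac12\bigl\|\bigl(Q(\hat X+\mathcal A^*p)Q\bigr)_+\bigr\|^2$$

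*attains its maximum on $\mathbb R^m$. At any maximizer, $(Q(\hat X+\mathcal A^*p)Q)_+$ is the projection of $\hat X$ on the solution set of* (P).

**Proof.** For any fixed $X^1\in\mathcal L$, problem (D) amounts to minimizing $\langle X^1,V\rangle$ over the positive semidefinite matrices in $C+\operatorname{im}\mathcal A^*$. This problem has the form (P). After substitution (1), with cost $\operatorname{diag}(X^1,0)$, it satisfies (A) and has a unique solution. The matrix $\operatorname{diag}(X^\circ,0)$ is an optimal slack for it, and its sum with the solution is positive definite. Hence (19) applies, which proves (a).

The solution set of (P) is $\{X\in Q\mathbb SQ:X\succeq0,\ \mathcal AX=b\}$. It contains $X^\circ$, which is positive definite on $\ker V_*$. The points $\hat X$ and $Q\hat XQ$ have the same projection on this set. Assertion (b) follows from (F), applied in the space $Q\mathbb SQ$ with $\beta=0$. $\square$

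For LP, strict complementarity is automatic, and the rank assumption of [1] implies that the dual solution is unique.

## 3. THE AUXILIARY MAXIMIZATION PROBLEM

Since $d\le n(n+1)/2-1$, the order of the matrix (4) is

$$(n+1)^2+2(d+2)+n\le2n^2+4n+3.$$

Function (6) therefore needs $O(n^4)$ variables. Its data $\bar{\mathcal A}$ and $\bar b$ are found once for all costs, by eliminating the $O(d^3)$ values of $\Lambda$ on monomials from the linear relations (5) and $Z=\Lambda\Phi$. Its gradient

$$\bar S_p(p,\beta)=\bar b-\bar{\mathcal A}(\bar{\mathcal A}^*p-\beta\bar C)_+$$

is Lipschitz and requires one spectral decomposition of each block. The function is not piecewise quadratic, so the finite termination of Newton's method used in [1] is not asserted here.

Problem (8) is a regularization of (P) in the usual sense. The point $X(\beta)$ minimizes $\beta\langle C,X\rangle+\psi(X)$ over $\mathcal X$, where

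$$\psi(X)=\min\{\tfrac12\|Z\|^2:Z\in\mathcal Z,\ \pi(Z)=X\}.$$

This function does not depend on $C$, and $\psi(X)-\frac18\|X\|^2$ is convex. Since projection is nonexpansive, the map $C\mapsto X(\beta)$ is Lipschitz with constant $4\beta$ on all of $\mathbb S$. Minimizing the squared residual of the optimality conditions also gives exact solutions, but it lacks this stability because its minimizers can jump when $C$ changes.

## 4. LIMITS OF EXACT REGULARIZATION

Let $\psi$ be a continuous strictly convex function on a compact convex set. Call $\psi$ *exact* for an affine objective $f$ if, for some $\beta>0$, the minimizer of $\beta f+\psi$ also minimizes $f$.

The three sets below are compact and are defined by strictly feasible systems of convex quadratic and linear inequalities. By Schur complements and (1), each is affinely isomorphic to a feasible set satisfying (A).

**Theorem 3.**

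(a) *On $\{(x,y):(x-1)^2+y^2\le2,\ (x+1)^2+y^2\le2\}$, every strictly convex quadratic polynomial fails to be exact for a set of costs of positive measure.*

(b) *On $\{(x,y,z):x^2+y^2\le1,\ 0\le z\le1+x\}$, no continuous strictly convex function is exact for all objectives that grow at least quadratically with the distance from their solution sets.*

(c) *On $\{(x,y,z):x^2\le y,\ y^2\le z\le1\}$, no continuous strongly convex function is exact for all objectives with a unique minimizer.*

**Proof.** (a) Each interior point of either boundary arc is the unique minimizer of the cost given by its inward normal. Exactness for this cost requires the derivative of $\psi$ along the arc to vanish at that point. On a circle, a quadratic polynomial is constant or has finitely many critical points. If it is constant there, it is a multiple of the squared distance to the center plus a constant. A strictly convex polynomial cannot have this form for both centers. On one of the arcs, exactness therefore fails for all but finitely many normal directions.

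For (b) and (c), we use an elementary fact. Suppose that $\varphi$ is continuous on an open interval and that, at every point $s$,

$$\varphi(s')\ge\varphi(s)-o(|s'-s|)\quad\text{as }s'\to s.\tag{20}$$

Then $\varphi$ is constant. Indeed, for $\varepsilon>0$, the function $\varphi(s)+\varepsilon s$ can attain its maximum on a segment only at the right endpoint. Hence $\varphi$ is nondecreasing, and by symmetry it is nonincreasing.

(b) Let $\ell_s=1-x\cos s-y\sin s$. The objectives

$$\ell_s,\qquad\ell_s+z,\qquad\ell_s+1+x-z$$

have minimum zero. Their solution sets are, respectively, the vertical segment over $(\cos s,\sin s)$, its l'ower endpoint, and its upper endpoint. All three grow quadratically because $2\ell_s\ge(x-\cos s)^2+(y-\sin s)^2$ on the feasible set.

Let $\varphi_1(s)$, $\varphi_2(s)$, and $\varphi_3(s)$ be the minima of $\psi$ over these solution sets. They are continuous in $s$. Exactness would imply

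$$\varphi_i(s')\ge\varphi_i(s)-\beta_i(s)\bigl(1-\cos(s'-s)\bigr)$$

with finite $\beta_i(s)$. By (20), all three functions are constant. They coincide at $s=\pi$, where the segment is a point. At $s=0$, however, strict convexity gives $\varphi_1<\max(\varphi_2,\varphi_3)$, a contradiction.

(c) For $|s|<1$, the objective $(y-2sx+s^2)+(z-2s^2y+s^4)$ has the unique minimizer $w(s)=(s,s^2,s^4)$ and minimum zero. Its value at $w(s')$ is $O((s'-s)^2)$. Exactness and (20) would make $\psi(w(s))$ constant.

The objective $z$ also has a unique minimizer, namely $w(0)$. If $\psi$ is exact for it and is strongly convex with modulus $\mu>0$, then

$$\beta s^4=\beta s^4+\psi(w(s))-\psi(w(0))\ge\tfrac\mu2s^2.$$

This is false for small $s\ne0$. $\square$

Part (a) shows that no choice of center or scalar product in the original variables can replace the lifting. Parts (b) and (c) show that, for continuous regularizers independent of the cost, the exceptional set in the Corollary cannot be removed in general.
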